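# Convergence of Normalized Random Measures and the Interpretation of Their Degenerate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weak closure of the class of priors obtained by normalizing completely random measures on a complete separable metric space. We give a condition that is sufficient for a sequence of these priors to converge, and necessary when the limit has a non-atomic mean. The theorems of Sethuraman and Tiwari on convergence of Dirichlet measures are special cases.

AMS Classification Numbers: 60B10, 60G57, 62G05.

KEY WORDS: Completely random measures, Dirichlet measures, non-parametric Bayesian analysis.

**1. Introduction.** A Dirichlet prior whose parameter has vanishing total mass and a converging shape tends to the law of a randomly placed point mass (Sethuraman and Tiwari [15]). Dirichlet priors belong to the much larger class obtained by dividing a completely random measure by its total mass. We find all weak limits of arbitrary sequences from this class, on a complete separable metric space. Each limit is a countable mixture of normalized completely random measures and a random point mass, with weights subject to an explicit constraint, and every such mixture occurs. Degeneration can therefore be partial. It is also the only way to leave the class: a limit that gives no probability to point masses is again a member of it. We give a condition for convergence which is always sufficient, and is necessary when the limit has a non-atomic mean. When the means converge to a non-atomic measure, complete degeneration occurs exactly when the logarithm of the total mass spreads out over the line. Finally, for homogeneous priors with a non-atomic mean, we show that degeneration need not bring the Bayes estimates near the classical ones.

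**2. Normalized random measures.** Let $X$ be a complete separable metric space. Let $\mathcal P$ and $\mathcal M$ be the spaces of probability measures and finite measures on $X$, with the weak topology. Let $C$ be the set of non-negative bounded continuous functions on $X$. We write $\mu(f)=\int f\,d\mu$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. A prior $\Pi$ is a probability measure on $\mathcal P$, and its mean is $\int P\,\Pi(dP)$. For $\gamma\in\mathcal P$, let $D^0_\gamma$ be the law of $\delta_Y$, where $Y$ has distribution $\gamma$.

A random element $\xi$ of $\mathcal M$ is a *completely random measure* (c.r.m.) if its values on disjoint Borel sets are independent. Deterministic parts and fixed atoms are allowed. Put $q(\xi)=\Pr(\xi=0)$. If $q(\xi)<1$, let $N(\xi)$ be the conditional law of $\xi/\xi(X)$ given $\xi\ne0$. We study the class
$$\mathcal N=\{N(\xi):\ \xi\text{ is a c.r.m. with }q(\xi)=0\}.$$
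It contains the priors of Regazzini, Lijoi and Prünster [14]. The gamma process with parameter $\alpha$ gives the Dirichlet measure $D_\alpha$ (Ferguson [4]).

We use two known facts. First, a sequence of priors is tight if the sequence of its means is tight; the proof of Theorem 3.1 in [15] uses nothing else. Second, if a c.r.m. has no fixed atoms, that is, $\xi\{x\}=0$ a.s. for each $x$, then
$$-\log Ee^{-\xi(f)}=\beta(f)+\int(1-e^{-sf(x)})\,\nu(ds,dx),\tag{2.1}$$
where the measures $\beta$ on $X$ and $\nu$ on $(0,\infty)\times X$ give no mass to $\{x\}$ and $(0,\infty)\times\{x\}$, respectively, for any $x$ (Kingman [10]).

Theorems 3.2 and 3.3 of [15] treat $D_{\alpha_r}$ when $\alpha_r/\alpha_r(X)$ converges in variation and $\alpha_r(X)$ has a finite limit. Ghosal and van der Vaart [5], Theorem 4.16, need only weak convergence and also allow $\alpha_r(X)\to\infty$. Beyond the Dirichlet case, the closest work is that of Kevei and Mason [9], who take one fixed subordinator at times tending to zero or infinity. They show that its randomly weighted mean converges exactly when the Lévy tail is regularly varying, for non-degenerate weights with a moment of order greater than two. They also characterize when all subsequential limits are continuous. Subsequential limits for i.i.d. summands are studied in [8] and [12], and domination of a sum by its largest term goes back to Darling [2]. Large multiples of a fixed Lévy measure are treated in [16]. Catalano and Lavenant [1] bound transport distances between c.r.m.'s and study when two of them have the same normalization. These papers do not describe the closure of $\mathcal N$ or give a convergence criterion for arbitrary sequences in it.

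Three ideas below are borrowed. The exponential tilting and the moment formulas are those of James, Lijoi and Prünster [6], [7]. Splitting a sequence into widely separated pieces and a spread-out remainder is the concentration-compactness idea of Lions [11]. Superposing terms of very different sizes is the device behind Doeblin's universal laws [3].

We begin by attaching to a random measure a parameter that does not depend on its scale. Let $\xi$ be any random element of $\mathcal M$ with $q=q(\xi)<1$, and let $S=\xi(X)$. For $q<v<1$ define $u(v)>0$ by $Ee^{-u(v)S}=v$. Define a law $K(v)=K_\xi(v)$ on $\mathcal M$ by
$$\langle H(\eta)\rangle_v=\int H\,dK(v)=v^{-1}E\big[H(u(v)\xi)\,e^{-u(v)S}\big].\tag{2.2}$$
Put
$$m(v)=\langle\eta(X)\rangle_v,\qquad R(v,f)=\langle e^{-\eta(f)}\rangle_v=v^{-1}Ee^{-u(v)\xi(1+f)}.\tag{2.3}$$
Multiplying $\xi$ by a constant does not change $K$. Conversely, $K(v)$ determines the law of $u(v)\xi$, since the factor $e^{-\eta(X)}$ can be divided out.

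**LEMMA 2.1.** *(a) For each $v$, $\xi$ is a c.r.m. if and only if $K(v)$ is the law of a c.r.m.*

*(b) $0<m(v)\le\log(1/v)$.*

*(c) For bounded Borel functions $f_i\ge0$,*
$$(1-q)\int\prod_{i=1}^nP(f_i)\,N(\xi)(dP)=\frac1{(n-1)!}\int_q^1\Big\langle\prod_{i=1}^n\eta(f_i)\Big\rangle_v\frac{dv}{m(v)}.$$

*(d) A weak limit of laws of c.r.m.'s is the law of a c.r.m.*

PROOF. Part (a) holds because $e^{\pm\eta(X)}$ factors over every finite partition of $X$.

The function $\psi(u)=-\log Ee^{-uS}$ is concave and vanishes at $0$. Hence $m=u\psi'(u)\le\psi(u)$, which is (b).

For (c), write $S^{-n}=\int_0^\infty u^{n-1}e^{-uS}du/(n-1)!$ on $\{S>0\}$ and change variables, using
$$|dv|=v\,m(v)\,du/u.\tag{2.4}$$

For (d), let $\eta$ have the limit law. If $f_1,\dots,f_n\in C$ are positive on disjoint sets, then $\eta(f_1),\dots,\eta(f_n)$ are independent, since this property passes to weak limits. The indicators of finitely many disjoint closed sets are bounded pointwise limits of such functions, so the values of $\eta$ on these sets are independent. Inner regularity of the finite measure $E[\eta(\cdot)/(1+\eta(X))]$ extends this to disjoint Borel sets. □

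A *ladder* consists of:

- an at most countable, possibly empty, family of disjoint non-empty intervals $I_k=(a_k,b_k)\subset(0,1)$;
- for each $k$, a c.r.m. $\xi_k$ with $q(\xi_k)=a_k/b_k$;
- a measure $\gamma\in\mathcal P$.

Put $O=\bigcup_kI_k$ and $w=1-\sum_k(b_k-a_k)$. The *prior of the ladder* is
$$\Pi=wD^0_\gamma+\sum_k(b_k-a_k)N(\xi_k).\tag{2.5}$$
A member of $\mathcal N$ is the prior of a ladder with the single interval $(0,1)$, and $D^0_\gamma$ is the prior of a ladder with no intervals.

For a ladder, put $K(v)=K_{\xi_k}(v/b_k)$ when $v\in I_k$. When $v\notin O$, let $K(v)$ be the unit mass at the zero measure. Define $\langle\cdot\rangle_v$, $m$ and $R$ from $K$ as before. Then $m(v)\le\log(1/v)$ and $O=\{m>0\}$, and Lemma 2.1(c) gives
$$\int\prod_{i=1}^nP(f_i)\,\Pi(dP)=w\,\gamma(f_1\cdots f_n)+\frac1{(n-1)!}\int_O\Big\langle\prod_{i=1}^n\eta(f_i)\Big\rangle_v\frac{dv}{m(v)}.\tag{2.6}$$

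Let $\Lambda$ be the law of $K(V)$, where $V$ is uniform on $(0,1)$. It is determined by the joint law of the variables $R(V,f)$, $f\in C$, even if we use only those $f$ with $\sup f<1$. Indeed, the Laplace functionals at these $f$ are continuous on the Polish space of laws on $\mathcal M$. They separate its points, by analyticity along rays, and so they generate its Borel σ-field.

**LEMMA 2.2.** *(a) The prior of a ladder is determined by its mean and $\Lambda$.*

*(b) Two ladders with the same prior have the same $\Lambda$, provided the mean of that prior is non-atomic.*

PROOF. (a) The number $w$ and the last term of (2.6) are determined by $\Lambda$. The case $n=1$ then determines $w\gamma$ from the mean. Hence all the moments (2.6) are determined, and they determine $\Pi$.

(b) No $\xi_k$ has a fixed atom. For $v\in I_k$, let $(\beta,\nu)$ represent $\xi_k$ as in (2.1), and let $u$ solve $Ee^{-u\xi_k(X)}=v/b_k$. Then
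$$-\log R(v,f)=u\beta(f)+\int(1-e^{-usf(x)})e^{-us}\,\nu(ds,dx).$$
The cumulant measures of $K(v)$ are therefore the non-atomic measures
$$\kappa_j(v,g)=1_{\{j=1\}}\,u\beta(g)+\int g(x)(us)^je^{-us}\,\nu(ds,dx),\qquad j\ge1,$$
and $\kappa_1(v,1)=m(v)$. Since $t^je^{-t}\le j!(1-e^{-t})$ for $t\ge0$,
$$\kappa_j(v,1)\le j!\log(b_k/v)\le j!\log(1/v).\tag{2.7}$$
Consequently
$$-\log R(v,f)=\sum_{j\ge1}(-1)^{j-1}\kappa_j(v,f^j)/j!\qquad\text{if }\sup f<1.\tag{2.8}$$
The relation between moments and cumulants reads
$$\Big\langle\prod_{i=1}^n\eta(f_i)\Big\rangle_v=\sum_\pi\prod_{B\in\pi}\kappa_{|B|}\Big(v,\prod_{i\in B}f_i\Big),\tag{2.9}$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$.

Insert (2.9) in (2.6), and regard the result as an identity between measures on $X^n$. Let $\Delta_\pi$ be the set of points whose coordinates are tied exactly according to $\pi$. Since the $\kappa_j$ are non-atomic, the term indexed by $\pi$ is carried by $\Delta_\pi$. The term containing $w$ is carried by the main diagonal. Thus $\Pi$ determines
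$$\int_O\prod_{B\in\pi}\kappa_{|B|}(v,g_B)\,\frac{dv}{m(v)},\qquad g_B\in C,$$
whenever $\pi$ has at least two blocks. Take two of the blocks to be singletons with $g_B=1$. We find that $\Pi$ determines
$$\int_O\prod_{i=1}^\ell\kappa_{j_i}(v,g_i)\,m(v)\,dv\qquad\text{for all }\ell\ge0,\ j_i\ge1,\ g_i\in C.$$

These are the mixed moments of the variables $\kappa_j(\cdot,g)$ under the finite measure $m(v)\,dv$. By (2.7), each of these variables has a finite moment generating function near zero. Their joint distribution under $m(v)\,dv$ is therefore determined. One of them is $m$, which is positive on $O$, so their joint distribution under Lebesgue measure on $O$ is determined too. Since $R=1$ off $O$, (2.8) now determines the joint law of the $R(V,f)$ with $\sup f<1$, and hence $\Lambda$. □

In the next section we show that ladders describe all limits of priors in $\mathcal N$, and that $\Lambda$ governs convergence. Section 4 turns to Bayes estimates.

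**3. Convergence of normalized random measures.** Throughout this section $\xi_r$ is a c.r.m. with $q(\xi_r)=0$. We put $S_r=\xi_r(X)$, $P_r=\xi_r/S_r$ and $\Pi_r=N(\xi_r)$, and denote the mean of $\Pi_r$ by $\bar\alpha_r$. The symbols $u_r$, $K_r$, $m_r$ and $R_r$ refer to $\xi_r$.

**THEOREM 3.1.** *Let $\{\bar\alpha_r\}$ be tight. Then there are a subsequence and a ladder, with prior $\Pi$, such that along the subsequence $\Pi_r\to\Pi$ weakly and, for every $v\in(0,1)$,*
$$K_r(v)\to K(v)\ \text{weakly},\qquad m_r(v)\to m(v).\tag{3.1}$$

PROOF. Put $Z_r(v)=u_r(v)S_r$, regarded as an element of $[0,\infty]$. The laws of $P_r$ are tight. We may therefore pass to a subsequence along which $P_r$ and the $Z_r(v)$, $v$ rational, converge jointly in distribution to $P$ and $Z(v)$. We may also assume that $u_r(v)/u_r(v')$ converges in $[0,\infty]$ for all rational $v,v'$. By the Skorohod representation we take the convergence to be almost sure.

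For a random element $Z$ of $[0,\infty]$, let $J(Z)$ be the open interval with end points $\Pr(Z=0)$ and $\Pr(Z<\infty)$. If $J(Z)$ is not empty, then $c\mapsto Ee^{-cZ}$ is a strictly decreasing continuous map of $(0,\infty)$ onto $J(Z)$. Suppose that $c_rS_r\to Z$ in distribution for constants $c_r$. Then $Ee^{-cc_rS_r}\to Ee^{-cZ}$ for every $c>0$, and monotonicity gives
$$u_r(v)/c_r\to c\qquad\text{whenever } v=Ee^{-cZ}\in J(Z).\tag{3.2}$$

We first construct the intervals. Let $v<v'$ be rational, and put $A(v)=\{0<Z(v)<\infty\}$. If $u_r(v)/u_r(v')$ has a finite limit, then $Z(v)$ is a positive multiple of $Z(v')$. In that case $J(Z(v))=J(Z(v'))$ and $A(v)=A(v')$. If the limit is infinite, then $Z(v)<\infty$ implies $Z(v')=0$. In that case the two intervals are disjoint, and so are the two events.

List the distinct non-empty intervals as $I_k=(a_k,b_k)=J(Z(v_k))$, and let $O$ be their union. The events $A_k=A(v_k)$ are disjoint and have probabilities $b_k-a_k$. Let $\xi_k$ have the conditional law of $Z(v_k)P$ given $Z(v_k)<\infty$. Then $q(\xi_k)=a_k/b_k$ and
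$$\Pr(P\in\cdot\,,\,A_k)=(b_k-a_k)N(\xi_k).\tag{3.3}$$

Next let $v\in I_k$. By (3.2), $Z_r(v)\to cZ(v_k)$, where $Ee^{-c\xi_k(X)}=v/b_k$. Let $H$ be continuous on $\mathcal M$ and bounded in absolute value by a polynomial in the total mass. The function $(z,p)\mapsto H(zp)e^{-z}$, set equal to zero at $z=\infty$, is bounded and continuous on $[0,\infty]\times\mathcal P$. Hence
$$\int H\,dK_r(v)\to\frac{b_k}{v}E\big[H(c\xi_k)e^{-c\xi_k(X)}\big]=\int H\,dK_{\xi_k}(v/b_k).\tag{3.4}$$
This proves (3.1) on $O$. By Lemma 2.1(a) and (d), it also shows that $\xi_k$ is a c.r.m.

Now let $v\notin O$, and let $Z$ be any limit point in distribution of $Z_r(v)$. Then $Ee^{-Z}=v$. Suppose that $J(Z)$ is not empty, so that it contains $v$. Choose a rational $v'\in J(Z)$. By (3.2), $Z(v')$ has the law of a positive multiple of $Z$. Thus $v\in J(Z)=J(Z(v'))\subset O$, a contradiction. So $Z$ takes only the values $0$ and $\infty$, and
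$$m_r(v)=v^{-1}E\big[Z_r(v)e^{-Z_r(v)}\big]\to0.$$
This proves (3.1) off $O$.

It remains to identify $P$ on the complement $A_0$ of $\bigcup_kA_k$. Let $f,g\in C$ be bounded by $1$, with $fg=0$. By Lemma 2.1(c),
$$E[P_r(f)P_r(g)]=\int_0^1\frac{\int\eta(f)\eta(g)\,K_r(v)(d\eta)}{m_r(v)}\,dv.$$
Under $K_r(v)$ the variables $\eta(f)$ and $\eta(g)$ are independent. The integrand is therefore at most $m_r(v)\le\log(1/v)$. It tends to zero off $O$, and its limit on $O$ is given by (3.4). Dominated convergence, Lemma 2.1(c) for $\xi_k$, and (3.3) yield
$$E[P(f)P(g)]=\int_O\langle\eta(f)\eta(g)\rangle_v\frac{dv}{m(v)}=\sum_kE[P(f)P(g);A_k].$$
Hence $P(f)P(g)=0$ a.s. on $A_0$.

Apply this to functions that are positive exactly on two disjoint members of a countable base of $X$. It follows that, a.s. on $A_0$, the support of $P$ is a single point. Let $\gamma$ be the conditional law of this point given $A_0$, chosen arbitrarily if $\Pr(A_0)=0$. Together with (3.3), this shows that the law of $P$ is (2.5). □

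**THEOREM 3.2.** *The weak closure of $\mathcal N$ is exactly the set of priors of ladders. A prior in this closure that gives probability zero to $\{\delta_x:x\in X\}$ belongs to $\mathcal N$.*

PROOF. The means of a convergent sequence of priors converge, and so are tight. By Theorem 3.1, every limit is the prior of a ladder.

For the converse, first consider a finite ladder without gaps, so that
$$1=b_1>a_1=b_2>\dots>a_{\ell-1}=b_\ell>a_\ell=0.$$
Take the $\xi_k$ independent. For $t>0$, the sum $\sum_kt^k\xi_k$ is a c.r.m., and it is a.s. non-zero because $q(\xi_\ell)=0$. As $t\to0$, its normalization converges a.s. in variation to that of the first non-zero $\xi_k$. The index of this term is $k$ with probability
$$(1-a_k/b_k)\prod_{i<k}(a_i/b_i)=b_k-a_k.$$
So the prior of this ladder lies in the closure of $\mathcal N$.

Now take any ladder, and fix $\delta>0$. Keep finitely many of its intervals, discarding a total length less than $\delta$. The rest of $(0,1)$ consists of finitely many gaps. If a gap starts at $0$, cut from it a piece $(0,b)$ with $b<\delta$, and attach to this piece the deterministic measure $\gamma$. Cut what remains of the gaps into finitely many pieces $(a,b)$ with $\lambda=\log(b/a)<\delta$. Attach to each a Poisson process with intensity $\lambda\gamma$.

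Such a process vanishes with probability $a/b$. Given that it does not vanish, it has exactly one point with probability $\lambda/(e^\lambda-1)>1-\delta$, and that point has law $\gamma$. We have thus built a finite ladder without gaps whose prior is within $3\delta$ of (2.5) in variation. This proves the first assertion.

For the second, let $\xi$ be a c.r.m. with $0<q=q(\xi)<1$. For a finite partition $\{B_i\}$ of $X$, put $\lambda_i=-\log\Pr(\xi(B_i)=0)$, so that $\sum_i\lambda_i=\log(1/q)$. Exactly one $B_i$ has positive mass with probability
$$q\sum_i(e^{\lambda_i}-1)\ge q\log(1/q).$$
Along a refining sequence of partitions that separates points, these events decrease to the event that $\xi$ is a non-zero point mass. Therefore the prior (2.5) satisfies
$$\Pi\{\delta_x:x\in X\}\ge w+\sum_{k:\,a_k>0}a_k\log(b_k/a_k).\tag{3.5}$$
If the left side is zero, then $w=0$ and every $a_k$ is zero. The ladder then has the single interval $(0,1)$, and $\Pi\in\mathcal N$. □

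**THEOREM 3.3.** *Consider the conditions*
$$\bar\alpha_r\ \text{converges weakly to some }\bar\alpha_0\in\mathcal P,\tag{3.6}$$
$$\lim_{r\to\infty}\int_0^1\prod_{i=1}^nR_r(v,f_i)\,dv\ \text{ exists for all }n\text{ and all }f_1,\dots,f_n\in C.\tag{3.7}$$
*If both hold, then $\Pi_r$ converges weakly. Its limit is the prior of any ladder that has mean $\bar\alpha_0$ and whose integrals $\int_0^1\prod_iR(v,f_i)\,dv$ equal the limits in (3.7). Conversely, if $\Pi_r$ converges weakly to a prior with a non-atomic mean, then (3.6) and (3.7) hold.*

PROOF. In either direction the means are tight. So every subsequence has a further subsequence to which a ladder is attached by Theorem 3.1. Along it, the integrals in (3.7) converge to $E\prod_iR(V,f_i)$, by (3.1) and bounded convergence. These numbers are the mixed moments of the bounded variables $R(V,f)$. They determine $\Lambda$ and are determined by it.

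Under (3.6) and (3.7), all the ladders so obtained have the same mean and the same $\Lambda$. By Lemma 2.2(a) they have the same prior, which proves the direct part.

If $\Pi_r$ converges, then (3.6) holds and all the ladders have the same prior. When its mean is non-atomic, they have the same $\Lambda$ by Lemma 2.2(b). This gives (3.7). □

The converse needs some restriction on atoms. If $\xi_r=S_r\delta_x$, then $\Pi_r$ is the same whatever the laws of the $S_r$, while (3.7) may fail.

For the gamma process with parameter $\theta\bar\alpha$, where $\bar\alpha\in\mathcal P$, we have
$$R(v,f)=\exp\Big\{-\theta\int\log\big(1+(1-v^{1/\theta})f\big)\,d\bar\alpha\Big\},\qquad m(v)=\theta(1-v^{1/\theta}).\tag{3.8}$$
If $\bar\alpha_r\to\bar\alpha_0$ weakly and $\theta_r\to\theta_0\in[0,\infty]$, then $R_r(v,f)$ converges for every $v$ and $f$. Its limit is $1$ when $\theta_0=0$, and $v^{\bar\alpha_0(f)}$ when $\theta_0=\infty$. Theorem 3.3 gives the limits $D^0_{\bar\alpha_0}$, $D_{\theta_0\bar\alpha_0}$ and the unit mass at $\bar\alpha_0$, according as $\theta_0$ is zero, positive and finite, or infinite. These are the known Dirichlet limits of [15] and [5].

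Other ladders appear as soon as two gamma processes are added. Let $\zeta_r$ and $\zeta$ be independent gamma processes with parameters $\gamma/r$ and $\alpha$. Put $\xi_r=\zeta_r+b^r\zeta$, where $0<b<1$. The variable $\zeta_r(X)^{1/r}$ is asymptotically uniform on $(0,1)$, and the total mass of a gamma process is independent of its normalization. Hence
$$\Pi_r\to(1-b)D^0_\gamma+bD_\alpha,$$
which is the prior of a ladder with the single interval $(0,b)$.

At the two extremes, no degeneration and complete degeneration, the criterion takes a simpler form.

**THEOREM 3.4.** *Let $\xi_0$ be a c.r.m. with $q(\xi_0)=0$ and no fixed atoms. Then $\Pi_r\to N(\xi_0)$ weakly if and only if $c_r\xi_r\to\xi_0$ in distribution for some constants $c_r>0$.*

PROOF. Sufficiency follows from the continuous mapping theorem.

Suppose that $\Pi_r\to N(\xi_0)$. By Lemma 2.2(b), any ladder given by Theorem 3.1 along a subsequence has the same $\Lambda$ as $\xi_0$. Thus $w=0$, and for almost every $v$ there is a $v'$ with $K(v)=K_{\xi_0}(v')$. Each $\xi_k$ therefore has the law of a constant multiple of $\xi_0$, so that $a_k=0$. The ladder has the single interval $(0,1)$, and $K=K_{\xi_0}$. Consequently $K_r(1/2)\to K_{\xi_0}(1/2)$ along the whole sequence.

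Let $H$ be continuous on $\mathcal M$ with $0\le H\le1$, and let $u_0$ refer to $\xi_0$. The function $H(\eta)e^{\eta(X)}$ is non-negative and continuous, so
$$\liminf_r EH(u_r(\tfrac12)\xi_r)=\liminf_r\tfrac12\int H(\eta)e^{\eta(X)}K_r(\tfrac12)(d\eta)\ge EH(u_0(\tfrac12)\xi_0).$$
The same holds for $1-H$. We may therefore take $c_r=u_r(\tfrac12)/u_0(\tfrac12)$. □

Let $Y_r$ be one observation from $P_r$, so that its marginal law is $\bar\alpha_r$. Put
$$\epsilon_r=E\|P_r-\delta_{Y_r}\|,\qquad Q_r=\sup_{c>0}\Pr(c\le S_r\le ec).$$
Thus $Q_r$ is the largest probability that $\log S_r$ falls in an interval of unit length.

**THEOREM 3.5.** *We have*
$$\epsilon_r\le Q_r\big(1+3\log(1/Q_r)\big),\tag{3.9}$$
*and $\epsilon_r\ge Q_r^2/36$ if $\xi_r$ has no fixed atoms. If $\bar\alpha_r\to\bar\alpha_0$ weakly and $Q_r\to0$, then $\Pi_r\to D^0_{\bar\alpha_0}$. Conversely, if $\Pi_r\to D^0_{\bar\alpha_0}$ and $\bar\alpha_0$ is non-atomic, then $Q_r\to0$.*

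PROOF. We drop the index $r$ while proving the inequalities. Since $\|P-\delta_Y\|=1-P\{Y\}$, the number $\epsilon$ is the probability that two observations from $P$ differ. For a finite partition $\{B_i\}$, Lemma 2.1(a) and (c) give
$$E\sum_{i\ne j}P(B_i)P(B_j)=\int_0^1\Big(m(v)^2-\sum_i\langle\eta(B_i)\rangle_v^2\Big)\frac{dv}{m(v)}.$$
Let the partitions refine so as to separate points. The left side increases to $\epsilon$, and the last sum decreases to $\sum_x\langle\eta\{x\}\rangle_v^2$. Hence
$$\epsilon\le\int_0^1m(v)\,dv,\quad\text{with equality if there are no fixed atoms.}\tag{3.10}$$

Let $\phi(z)=\exp(z-e^z)$. This function is unimodal, has integral $1$, and has its maximum $1/e$ at $0$. Therefore
$$v\,m(v)=E\phi(\log S+\log u(v))\le Q\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\phi\le Q(1+2/e)\le2Q.$$
Use $m(v)\le\log(1/v)$ for $v<Q$ and $m(v)\le2Q/v$ for $v\ge Q$. With (3.10), this gives (3.9).

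If $c\le S\le ec$ and $1/(ec)\le u\le1/c$, then $uSe^{-uS}\ge e^{1-e}>1/6$. By (2.4),
$$\int_0^1m(v)\,dv\ge\int_0^1v\,m(v)\,dv=\int_0^\infty\big(E[uSe^{-uS}]\big)^2\frac{du}u\ge\frac{Q^2}{36}.\tag{3.11}$$
With (3.10), this proves the lower bound.

If $Q_r\to0$, then $\epsilon_r\to0$ by (3.9). So $P_r$ has the same limit in distribution as $\delta_{Y_r}$, which proves the direct statement.

For the converse, Lemma 2.2(b) shows that every ladder given by Theorem 3.1 along a subsequence has no intervals. Thus $m_r(v)\to0$ for every $v$. By Lemma 2.1(b) and dominated convergence, $\int_0^1m_r(v)\,dv\to0$. Now (3.11), which does not require the absence of fixed atoms, gives $Q_r\to0$. □

By coupling $Y_r$ maximally with a variable $Y^0$ of law $\bar\alpha_0$, we obtain
$$E\|P_r-\delta_{Y^0}\|\le Q_r\big(1+3\log(1/Q_r)\big)+\|\bar\alpha_r-\bar\alpha_0\|.$$
For gamma processes, (3.8) and (3.11) show that $Q_r\to0$ when $\theta_r\to0$. The convergence in variation established in the proof of Theorem 3.3 of [15] thus extends to all of $\mathcal N$.

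These results identify the cause of the degeneration. A small multiple of the Lévy measure is not enough. For a stable c.r.m., taking such a multiple only rescales $\xi$ and leaves the prior unchanged. What matters is that the distribution of $\log\xi(X)$ becomes flat, which is the customary way of expressing ignorance about a scale. Under independence of increments, ignorance about the scale of $\xi$ forces the belief that $P$ is nearly a point mass.

**4. Convergence of Bayes estimates.** Fix a non-atomic $\bar\alpha\in\mathcal P$. Let $\mathcal N(\bar\alpha)$ consist of the homogeneous priors in $\mathcal N$ with mean $\bar\alpha$. These are the priors for which, in (2.1), $\beta$ is a multiple of $\bar\alpha$ and $\nu$ is a product $\rho(ds)\bar\alpha(dx)$.

Suppose that a sample $X_1,\dots,X_n$ from $P$ has distinct values $y_1,\dots,y_k$, with multiplicities $\mathbf n=(n_1,\dots,n_k)$. Let $p(\mathbf n)$ be the marginal probability that the ties form a specified partition with these block sizes. By (2.6) and (2.9), the distinct values are i.i.d. with law $\bar\alpha$ given the partition. For bounded Borel $g$ and $p(\mathbf n)>0$, the Bayes estimate of $P(g)$ under squared error loss is therefore
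$$\hat\phi_g=\frac{p(n_1,\dots,n_k,1)\,\bar\alpha(g)+\sum_jp(n_1,\dots,n_j+1,\dots,n_k)\,g(y_j)}{p(\mathbf n)}\tag{4.1}$$
(Pitman [13]). We always use this version.

Let $\Pi_r\in\mathcal N(\bar\alpha)$. With one observation, (4.1) becomes $\epsilon_r\bar\alpha(g)+(1-\epsilon_r)g(X_1)$. By Theorem 3.5, this tends to the classical estimate $g(X_1)$ for every $g$ if and only if $\Pi_r\to D^0_{\bar\alpha}$. For Dirichlet priors, degeneration also makes the estimate tend to the sample mean for samples of every size [15]. The next theorem shows that this does not extend to $\mathcal N(\bar\alpha)$.

**THEOREM 4.1.** *Let $\bar\alpha$ be non-atomic, and let $\Pi_*\in\mathcal N(\bar\alpha)$ have tie probabilities $p_*$. There are priors $\Pi_r\in\mathcal N(\bar\alpha)$ with $\Pi_r\to D^0_{\bar\alpha}$ and the following property. For every bounded Borel $g$, and every sample with $k\ge2$ and $p_*(\mathbf n)>0$, the estimate (4.1) under $\Pi_r$ converges to the estimate under $\Pi_*$.*

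PROOF. Write $\Pi_*=N(\xi_*)$ with $\xi_*$ homogeneous. For $r\ge2$, the mixture $(1-1/r)D^0_{\bar\alpha}+\Pi_*/r$ is the prior of a ladder with the single interval $(0,1/r)$. Its tie probabilities are $p_*(\mathbf n)/r$ when $k\ge2$.

Approximate this prior as in the proof of Theorem 3.2, keeping that interval. The approximating c.r.m.'s are independent sums of a multiple of $\xi_*$ and multiples of Poisson processes with intensities proportional to $\bar\alpha$. Their normalizations thus lie in $\mathcal N(\bar\alpha)$. One step of that approximation is in variation of the priors, and the other is almost sure in variation of $P$. Both steps therefore also approximate every tie probability. So we can choose $\Pi_r\in\mathcal N(\bar\alpha)$ with
$$|p_r(\mathbf n)-p_*(\mathbf n)/r|\le1/r^2\qquad\text{whenever }k\ge2\text{ and }n\le r.$$

Then $\epsilon_r=p_r(1,1)\to0$, and hence $\Pi_r\to D^0_{\bar\alpha}$. Also $rp_r(\mathbf n)\to p_*(\mathbf n)$ whenever $k\ge2$. For a sample with $k\ge2$, every pattern appearing in (4.1) has at least two blocks. Multiplying its numerator and denominator by $r$ gives the result. □

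For example, take $\Pi_*=D_{\theta\bar\alpha}$. The priors $\Pi_r$ degenerate completely. Yet, as soon as two different values have been seen, the estimates converge to
$$\frac{\theta\,\bar\alpha(g)+\sum_{i=1}^ng(X_i)}{\theta+n},$$
and $\theta$ may be as large as we please.
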